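# Bounded Degree Spanning Trees to within One of Optimal, without Uncrossing or Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected graph with arbitrary rational edge costs and integer degree bounds $A_v \le B_v$ at each vertex $v$, and suppose that some spanning tree obeys the bounds. Singh and Lau showed how to find in polynomial time a spanning tree that costs no more than any such tree and violates each bound by at most one. We give a short proof of their theorem that treats upper and lower bounds together. It uses no uncrossing, laminar families or token redistribution. Its combinatorial content is one edge exchange between two trees and the fact that the degrees of a graph sum to twice its number of edges. As in earlier proofs, the running time relies on the ellipsoid method.

**Key words:** approximation algorithms, spanning trees, degree bounds, iterative relaxation.

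## 1. INTRODUCTION

An instance of the *Minimum Bounded Degree Spanning Tree* (MBDST) problem consists of an undirected graph $G=(V,E)$, a cost $c_e$ for each edge, and integers $A_v\le B_v$ for each vertex. A spanning tree $T$ is *feasible* if its degrees satisfy $A_v\le d_T(v)\le B_v$ for all $v$. Let OPT be the least cost of a feasible tree. Costs may be negative and need not be metric. As usual in statements about running time, they are rational numbers written in binary.

Deciding whether a feasible tree exists is NP-complete, as it includes the Hamiltonian path problem. Goemans [2006] conjectured that one extra unit of degree is enough to reach the optimal cost in polynomial time. Singh and Lau proved this in the following general form.

**THEOREM 1.1** ([Singh and Lau 2015]). *There is a polynomial time algorithm that, given an MBDST instance with a feasible tree, finds a spanning tree $T$ with $c(T)\le \mathrm{OPT}$ and*
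$$A_v-1\;\le\; d_T(v)\;\le\; B_v+1\qquad\text{for all } v\in V.$$

The case $A_v=0$ is their main theorem (Theorem 1.2 there), and the general case is their Theorem 5.1. This paper gives one short proof of both. Like the original, the proof bounds $c(T)$ by the value of the linear programming relaxation, and needs only that relaxation to be feasible.

### 1.1. Techniques

We keep the iterative relaxation scheme of Singh and Lau: solve a linear program, delete the edges of value zero, discard the degree constraints that can no longer be violated by more than one, and repeat. The difficulty is to show that this process never gets stuck.

The simplest earlier proof that we know is due to Bansal et al. [2008]. It is the one presented in Section 4 of Singh and Lau [2015], and it has three steps.

1. The tight constraints at an extreme point are uncrossed into a laminar family.
2. Each edge splits a token fractionally among its endpoints and a set of the family.
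3. The resulting count can hold with equality, so a further linear dependence argument excludes that case.

That proof covers upper bounds. For upper and lower bounds together, Singh and Lau give another algorithm and a considerably longer induction over the laminar family.

Our proof has none of these steps. Let $x$ be a solution of the linear program, and suppose that its support $H$ has $k\ge1$ more edges than a spanning tree. Call a vertex *wide* if its degrees in two spanning trees of $H$ can differ by three or more. Edge exchanges give $k$ independent directions in which $x$ can move both ways within the spanning tree polytope. Summing degrees shows that at most $k-1$ vertices are wide. So $x$ can move both ways without changing the degree of any wide vertex.

The new observation is that *the other vertices need not be counted*. Suppose that a vertex is not wide, and yet some spanning tree of $H$ exceeds its upper bound by two. Then the bound forces its fractional degree to be the smallest possible. A linear function at its minimum cannot change along a direction in which one can move both ways, so the constraint is preserved automatically. Lower bounds are symmetric. Hence $x$ is not an extreme point.

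### 1.2. Related Work

Fürer and Raghavachari [1994] achieved violation one for upper bounds without costs; see Bhattacharya et al. [2026] for a recent faster algorithm. With costs, Goemans [2006] achieved violation two. Iterative relaxation was introduced by Lau et al. [2009], building on the iterative rounding of Jain [2001]. The principle of moving a fractional point while protecting fewer constraints than there are degrees of freedom goes back to Beck and Fiala [1981]. The fractional token argument appears in the book of Lau et al. [2011]. It was extended to matroids by Király et al. [2012] and Linhares et al. [2018], with chains in place of laminar families.

Both lemmas of Section 2 have close predecessors. The exchange in Lemma 2.1 is the graphic case of the symmetric exchange property [Brualdi 1969], and applying it inside a convex combination of trees is the basic step of swap rounding [Chekuri et al. 2010]. The dimension bound that it yields is also known: it is what earlier proofs get from the size of the laminar family.

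The count in Lemma 2.2 is the one that Singh and Lau [2015, Lemma 3.4] use to reprove Goemans's bound of $B_v+2$. Their algorithm for that bound loses the second unit only when it discards a residual bound of one at a vertex of degree three. Our observation shows that such a constraint can be kept at no charge to the count. Thus the easy count already proves the full theorem. We have not found this observation in the literature.

### 1.3. Organization

Section 2 proves two facts about spanning trees that involve neither costs nor degree bounds. Section 3 states the algorithm and proves Theorem 1.1. Section 4 closes with some remarks.

## 2. SPANNING TREE POLYTOPE

Graphs have no loops, and may have parallel edges. For a connected graph $H$, let $P(H)\subseteq\mathbb R^{E(H)}$ be the convex hull of the characteristic vectors $\chi(T)$ of its spanning trees. Put
$$k(H)=|E(H)|-|V(H)|+1 .$$
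This is the number of edges outside any spanning tree, so $k(H)\geq 1$ unless $H$ is a tree. We write $x(\delta(v))$ for the sum of $x_e$ over the edges at $v$.

### 2.1. Free Directions

A vector $z$ is a *free direction* at $x\in P(H)$ if both $x+\varepsilon z$ and $x-\varepsilon z$ lie in $P(H)$ for some $\varepsilon>0$. Since $P(H)$ is convex, the free directions at $x$ form a linear space.

**LEMMA 2.1.** *If $x\in P(H)$ and $x_e>0$ for every edge $e$ of $H$, then there are $k(H)$ linearly independent free directions at $x$.*

PROOF. Write $x=\sum_i\lambda_i\chi(T_i)$ as a convex combination of spanning trees with all $\lambda_i>0$. Let $e$ be an edge outside $T_1$. Since $x_e>0$, some $T_j$ contains $e$. The ends of $e$ lie in different components of $T_j-e$, so the path of $T_1$ between them has an edge $f$ joining these two components. Then $T_1+e-f$ and $T_j-e+f$ are both spanning trees.

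Put $z^e=\chi(\{e\})-\chi(\{f\})$. Replacing $T_1$ by $T_1+e-f$ in the combination shows that $x+\lambda_1z^e\in P(H)$. Replacing instead $T_j$ by $T_j-e+f$ shows that $x-\lambda_jz^e\in P(H)$. So $z^e$ is free. On the coordinates outside $T_1$, the $k(H)$ vectors $z^e$ are distinct unit vectors, so they are linearly independent. □

### 2.2. Wide Vertices

Let $a_H(v)$ and $b_H(v)$ be the smallest and largest degree of $v$ in a spanning tree of $H$. By averaging,
$$a_H(v)\le x(\delta(v))\le b_H(v)\qquad\text{for all }x\in P(H).\tag{1}$$
The vertex $v$ is *wide* if $b_H(v)-a_H(v)\ge3$.

**LEMMA 2.2.** *A connected graph $H$ that is not a tree has at most $k(H)-1$ wide vertices.*

PROOF. A vertex of degree one is not wide, and its edge lies in every spanning tree. Deleting it lowers both $a_H$ and $b_H$ by one at its neighbor and leaves them unchanged elsewhere. So the deletion changes neither $k(H)$ nor the set $X$ of wide vertices. We may therefore assume that every vertex has degree at least two.

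A wide vertex has degree at least $b_H(v)\ge a_H(v)+3\ge4$. Summing the degrees gives $2|E(H)|\ge 2|V(H)|+2|X|$, that is, $|X|\le k(H)-1$. □

## 3. A ±1 APPROXIMATION ALGORITHM

### 3.1. Linear Programming Relaxation

Let $H$ be a connected spanning subgraph of $G$. A vertex $v$ is *safe* in $H$ if every spanning tree $T$ of $H$ has $A_v-1\le d_T(v)\le B_v+1$. Because the bounds are integers, $v$ is unsafe exactly when
$$b_H(v)\ge B_v+2\qquad\text{or}\qquad a_H(v)\le A_v-2.\tag{2}$$
The linear program LP$(H)$ imposes degree bounds only at the unsafe vertices:
$$\begin{array}{ll}
\text{minimize} & \sum_{e\in E(H)}c_ex_e\\[2pt]
\text{subject to} & x\in P(H),\\[2pt]
& A_v\le x(\delta(v))\le B_v\quad\text{for every } v \text{ unsafe in } H.
\end{array}$$
Every feasible tree gives a solution of LP$(G)$, so the value of LP$(G)$ is at most OPT.

To solve LP$(H)$ we use the equivalence of optimization and separation [Grötschel et al. 1988, Theorem 6.4.9 and Section 6.5]. It applies to polytopes defined by rational inequalities that each have polynomial encoding length, which includes all polytopes with 0/1 extreme points. For such polytopes, polynomial time linear optimization gives polynomial time separation. Conversely, polynomial time separation lets one find an optimal extreme point, or detect emptiness, in polynomial time.

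Optimizing over $P(H)$ is a minimum spanning tree computation, so we can separate over $P(H)$. The numbers $a_H(v)$ and $b_H(v)$ are the minimum and maximum weight of a spanning tree when the edges at $v$ have weight one and all others have weight zero. So the degree constraints can be listed and checked directly. Hence an optimal extreme point of LP$(H)$ can be found in polynomial time.

### 3.2. Iterative Algorithm

The algorithm, shown in Figure 1, only deletes edges.

```
(1) H ← G.
(2) While H is not a tree:
    (a) Compute an optimal extreme point x of LP(H).
    (b) Delete from H all edges e with x_e = 0.
(3) Output H.
```
Fig. 1. The MBDST algorithm.

We first check that the output is as claimed if the algorithm stops, and then that every iteration makes progress.

**LEMMA 3.1.** *Suppose that LP$(G)$ is feasible, with value $\mu$. Throughout the algorithm, $H$ is connected and LP$(H)$ is feasible with value at most $\mu$. If the algorithm outputs a tree $T$, then $c(T)\le\mu$ and $A_v-1\le d_T(v)\le B_v+1$ for all $v$.*

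PROOF. Suppose that an iteration computes $x$ and turns $H$ into $H'$. The point $x$ is a convex combination of spanning trees that avoid the deleted edges. So $H'$ is connected, and the restriction of $x$ to $E(H')$ lies in $P(H')$. A vertex that is safe in $H$ is also safe in $H'$, so no new degree constraint appears. The restriction is therefore feasible for LP$(H')$ and has the same cost as $x$. The first claim follows by induction.

When $H$ is a tree $T$, the only point of $P(H)$ is $\chi(T)$. So $\chi(T)$ is feasible for LP$(H)$ and $c(T)\le\mu$. The degree guarantee holds at a safe vertex by definition, and at any other vertex by its constraint in LP$(H)$. □

**LEMMA 3.2.** *If $H$ is connected and is not a tree, then every extreme point $x$ of LP$(H)$ has $x_e=0$ for some edge $e$ of $H$.*

PROOF. Suppose that $x_e>0$ for all $e$. By Lemma 2.1, the space of free directions at $x$ has dimension at least $k(H)$. By Lemma 2.2, fewer than $k(H)$ vertices are wide. Hence some free direction $z\ne0$ satisfies $z(\delta(v))=0$ at every wide vertex $v$. Scale $z$ so that $x\pm z\in P(H)$.

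Now let $v$ be unsafe and not wide, so that $b_H(v)\le a_H(v)+2$. By (2) and the constraint at $v$, either
$$x(\delta(v))\le B_v\le b_H(v)-2\le a_H(v)$$
or
$$x(\delta(v))\ge A_v\ge a_H(v)+2\ge b_H(v).$$
In both cases $x(\delta(v))$ is an endpoint of the interval in (1). Since $x+z$ and $x-z$ both satisfy (1), we must have $z(\delta(v))=0$.

Thus $z(\delta(v))=0$ at every unsafe vertex, wide or not. So $x+z$ and $x-z$ are distinct feasible points of LP$(H)$ with midpoint $x$, and $x$ is not an extreme point. This is a contradiction. □

**Proof of Theorem 1.1.** Since a feasible tree exists, $G$ is connected and LP$(G)$ is feasible with value at most OPT. By Lemmas 3.1 and 3.2, every iteration can be carried out and deletes at least one edge. So the algorithm stops after at most $|E|$ iterations, each taking polynomial time. By Lemma 3.1, its output has the required cost and degrees. □

## 4. CONCLUDING REMARKS AND OPEN QUESTIONS

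The proof uses only the feasibility of LP$(G)$, so it also gives the rounding form of the theorem. Given a rational point $x\in P(G)$, take $A_v=\lfloor x(\delta(v))\rfloor$ and $B_v=\lceil x(\delta(v))\rceil$. The algorithm then returns a spanning tree $T$ that costs no more than $x$ and has $|d_T(v)-x(\delta(v))|<2$ for all $v$.

Lemma 2.2 depends on the degree constraints and the spanning trees coming from the same graph. The argument therefore does not replace token counting in the matroid generalizations mentioned in Section 1.2.

The algorithm still solves linear programs. We do not know whether the exchanges of Lemma 2.1 can be organized into a combinatorial polynomial time algorithm for arbitrary costs, in the spirit of Fürer and Raghavachari [1994].

## REFERENCES

BANSAL, N., KHANDEKAR, R., AND NAGARAJAN, V. 2008. Additive guarantees for degree bounded directed network design. In *STOC*. 769–778.

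BECK, J. AND FIALA, T. 1981. "Integer-making" theorems. *Discrete Applied Mathematics 3*, 1–8.

BHATTACHARYA, S., FAROKHNEJAD, E., SARANURAK, T., AND WANG, H. 2026. Faster algorithms for minimum degree spanning tree. arXiv:2607.11413.

BRUALDI, R. A. 1969. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society 1*, 161–167.

CHEKURI, C., VONDRÁK, J., AND ZENKLUSEN, R. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*. 575–584.

FÜRER, M. AND RAGHAVACHARI, B. 1994. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms 17*, 3, 409–423.

GOEMANS, M. X. 2006. Minimum bounded degree spanning trees. In *FOCS*. 273–282.

GRÖTSCHEL, M., LOVÁSZ, L., AND SCHRIJVER, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

JAIN, K. 2001. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica 21*, 1, 39–60.

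KIRÁLY, T., LAU, L. C., AND SINGH, M. 2012. Degree bounded matroids and submodular flows. *Combinatorica 32*, 6, 703–720.

LAU, L. C., NAOR, J., SALAVATIPOUR, M. R., AND SINGH, M. 2009. Survivable network design with degree or order constraints. *SIAM Journal on Computing 39*, 3, 1062–1087.

LAU, L. C., RAVI, R., AND SINGH, M. 2011. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press.

LINHARES, A., OLVER, N., SWAMY, C., AND ZENKLUSEN, R. 2018. Approximate multi-matroid intersection via iterative refinement. arXiv:1811.09027.

SINGH, M. AND LAU, L. C. 2015. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM 62*, 1, Article 1. Preliminary version in *STOC* 2007.
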